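# An Efficient Approximation Scheme for Tallying Bandits with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tallying bandit, the mean reward of each of $K$ actions depends on how many times that action was played in the last $m$ rounds. The model covers recommendation under fatigue or habituation, and routing under congestion. Known learners that compete with the best action sequence in this model take exponential time, and Malik, Li and Singh asked for a computationally efficient one. We give an approximation scheme that assumes nothing about the rewards beyond boundedness. In time $f(\varepsilon)\,\mathrm{poly}(K,m)$, it finds a periodic schedule whose average reward is within $\varepsilon$ of optimal. When the rewards are unknown, it yields a learner with complete policy regret $\varepsilon T+\widetilde O(Km/\varepsilon^2)$ and running time $f(\varepsilon)\,\mathrm{poly}(K,m,T)$.

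## 1 Introduction

The value of an action often depends on how much it has recently been used. A listener may warm to a genre and later tire of it, and a road slows down when many drivers are sent along it. The tallying bandit of Malik, Li and Singh [1] captures such effects through the *tally* of an action, its number of plays in the last $m$ rounds. The mean reward is an arbitrary function of the action and its tally, and the learner is compared with the best sequence of actions. There are only $Km$ unknown means, but there are exponentially many states. The algorithm of [1] is statistically efficient and takes exponential time, and that paper leaves computational efficiency as an open problem.

In this paper, we solve the offline and online problems in polynomial time up to any fixed error $\varepsilon$ per round. The degree of the polynomial does not depend on $\varepsilon$. The main difficulty is that tallies cannot be rounded. An action may pay $1$ at one tally and $0$ at every other, so a single misplaced play can ruin a long stretch of the schedule.

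We present two algorithms, TB-Plan and TB-UCB. TB-Plan relaxes planning to a static allocation problem with a constant number of budgets. The relaxed objective is Lipschitz, so it can be discretized. Its solution is turned into a schedule that hits the desired tallies exactly for rarely played actions and approximately for frequently played ones. To remove the remaining errors, we view the schedule as a network flow. Canceling cycles in this flow turns the constraints on the tallies into a forest, after which they can all be met exactly. TB-UCB calls this planner on optimistic estimates of the means.

Section 2 reviews earlier work, and Section 3 defines the two problems. Sections 4 and 5 give the algorithms and their guarantees, and Section 6 discusses what remains open. The proofs are in the appendix.

## 2 Related Work

Malik et al. [1] prove a regret bound of $\widetilde O(Km\sqrt T)$ and a lower bound of $\widetilde\Omega(\sqrt{KmT})$. Their algorithm maintains exponentially many cyclic policies. Awasthi et al. [2] obtain $\widetilde O(\sqrt{KmT})$ for congested bandits, the special case of decreasing rewards, again with an inefficient algorithm. An efficient algorithm is known under the repeated exposure optimality condition of [3], which makes repeating one action optimal in the long run. Approximation algorithms also exist when the reward depends on the time since the last play. In that model, [4] gives an approximation scheme for concave increasing rewards and [5] gives a $(1-1/e)$-approximation for increasing rewards. To our knowledge, no approximation scheme was known for general tallying bandits.

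TB-UCB follows the CUCB algorithm of [7], with (action, amount) pairs as base arms as in [8]. Laforgue et al. [6] also treat a block of rounds as one combinatorial action, and optimize it by integer programming. TB-Plan uses several classical tools: rounding vertices of linear programs [9], discarding items of intermediate size [10], the energy increment proof of regularity lemmas [11, 12], random delays [13], and cycle-free network flows [14]. The new ingredients are the relaxation and its conversion into a schedule with exact tallies.

## 3 Problem Formulation

### 3.1 Offline Setting

There are $K\ge2$ actions and a memory length $m$. Action $k$ has a reward function $h_k:[m]\to[0,1]$, which we extend by $0$ to all other integers. For a word $x=x_1\cdots x_n$ of actions, the tally in round $t$ and the total reward are
$$y_t=\#\{s:\max(0,t-m)<s\le t,\ x_s=x_t\},\qquad W(x)=\sum_{t=1}^n h_{x_t}(y_t).$$
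Let $\mathrm{opt}(T)=\max_{|x|=T}W(x)$. Offline, the rewards are given as rational numbers, and $\mathrm{poly}(\cdot)$ includes a polynomial dependence on their bit length.

Fix an integer $L$. A *table* is a word of length $Lm$, written row by row in $L$ rows of $m$ columns. Its *value* $V(x)$ is the reward earned in rows $2,\dots,L$. Let $V^*$ be the largest value of a table. The tallies in these rows do not depend on what was played before the table. Therefore
$$\text{after any history, playing the table $x$ earns between $V(x)$ and $V(x)+m$.}\tag{1}$$

### 3.2 Online Setting

The learner knows $K$, $m$ and $T$, but not $h$. In round $t$ it plays $x_t$ and observes a reward in $[0,1]$ whose conditional mean, given the past and $x_t$, is $h_{x_t}(y_t)$. Its *complete policy regret* is
$$\mathrm{Reg}(T)=\mathrm{opt}(T)-W(x_1\cdots x_T).$$
This is the model of [1], with each loss replaced by one minus the loss.

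## 4 Offline Planning

Follow one action $k$ along a row $r\ge2$ of a table, and call its number of plays in the last $m$ rounds its *level*. At each column, the level first falls by one if the cell above holds $k$. It then rises by one if the current cell holds $k$, and this step earns $h_k$ of the new level.

Let $G_k(n,u,d)$ be the largest reward of a walk that starts at level $n$ and makes $u$ up-steps and $d$ down-steps in any order. It is computable in polynomial time by dynamic programming over the numbers of steps used.

Now partition the columns into intervals, indexed from left to right by $z$. An *allocation* $a$ gives each action $k$ a nonnegative integer budget $a_k(r,z)$ in each row and interval, such that $\sum_k a_k(r,z)$ is the width of interval $z$. The level of $k$ at the start of that interval is then
$$n_k(r,z)=\sum_{z'\ge z}a_k(r-1,z')+\sum_{z'<z}a_k(r,z').$$
We define the *return* of the allocation by
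$$F(a)=\sum_k F_k(a_k),\qquad F_k(a_k)=\sum_{r\ge2}\sum_z G_k\big(n_k(r,z),\,a_k(r,z),\,a_k(r-1,z)\big).$$

Two more notions describe the intermediate schedule. Suppose that some actions are declared *heavy*, and that one non-heavy action, if there is any, is declared the *filler*. Replace every non-heavy action in a word by the symbol $0$. The maximal constant stretches of the result are the *runs* of the word. The word is *$(J,M)$-simple* if:

- it has at most $J$ runs; and
- every play of a non-heavy action other than the filler has at least $M$ rounds of its run on each side.

For real $y$, let $h_k^\Delta(y)=\max\{h_k(y'):y'\in\mathbb Z,\ |y'-y|\le\Delta\}$. Round $t$ is a *repeat* if $t>m$, the action $x_t$ is heavy, and $x_{t-m}=x_t$. The *optimistic reward* $W^\Delta(x)$ credits a repeat with $h^\Delta_{x_t}(y_t)$, a play of the filler with $0$, and every other round with $h_{x_t}(y_t)$.

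The integers $Z$ and $g$ below depend only on $L$ and are defined in Appendix A.1.

> **Algorithm 1: TB-Plan**
>
> 1. **Input:** rewards $h$ and a power of two $L\ge16$.
> 2. If $m<LZg$, enumerate the partitions of the $Lm$ cells into at most $K$ classes. For each, assign distinct actions to the classes by maximum-weight matching. Return the best table.
> 3. Otherwise, split the columns into $Z$ intervals of width $g\lfloor m/(Zg)\rfloor$ and one leftover interval.
> 4. Compute an allocation of nearly maximal return (Lemma 2).
> 5. Convert it into a simple table of high optimistic reward (Lemma 3).
> 6. Convert that table into one of high value, and return it (Lemma 4).

**Theorem 1.** *There is a computable function $f$ such that, for arbitrary rewards, TB-Plan runs deterministically in time $f(L)\,\mathrm{poly}(K,m)$ and returns a table $x$ with*
$$V(x)\ge V^*-24m.$$
*For every $T$, playing $x$ repeatedly for $T$ rounds earns at least $\mathrm{opt}(T)-25T/L-Lm$.*

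Taking $L\ge25/\varepsilon$ gives a long-run average reward within $\varepsilon$ of optimal. The proof rests on four lemmas. The first lists the basic properties of the relaxation.

**Lemma 1.**

1. *$0\le G_k(n,u,d)\le u$, and $G_k$ is $1$-Lipschitz in each argument.*
2. *Merging adjacent intervals and adding their budgets does not decrease the return that any action collects in them.*
3. *$\max_aF(a)\ge V^*$.*

The other three assume $m\ge LZg$ and the partition of line 3. Each describes a deterministic computation that takes time $f(L)\,\mathrm{poly}(K,m)$.

**Lemma 2 (Allocation).** *One can find an allocation of return at least $\max_aF(a)-m$.*

**Lemma 3 (Scheduling).** *Given an allocation $a$, one can find heavy actions, a filler, positive integers $J,\Delta$, and a $(J,M)$-simple table $x$ with $W^\Delta(x)\ge F(a)-19m$. Here $J$ is bounded by a function of $L$, and*
$$M=4^{J^2}\Delta,\qquad 10LJ^2M\le m.\tag{2}$$

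**Lemma 4 (Exact tallies).** *Given a $(J,M)$-simple table $x$ that satisfies (2), with $J$ bounded by a function of $L$, one can find a table of value at least $W^\Delta(x)-4m$.*

In particular, $V^*\le\max_aF(a)\le V^*+23m$. A static problem whose number of budgets is independent of $K$ and $m$ thus determines the optimal average reward up to $O(1/L)$.

## 5 Online Learning

We treat each pair $(k,y)\in[K]\times[m]$ as a base arm. Let $N_{k,y}$ be the number of times that $k$ has been played with tally $y$, and let $\hat h_k(y)$ be the mean of the rewards observed in those rounds. A *sweep* plays each action $m$ times in a row, in the order $1,\dots,K$. Since $K\ge2$, each of the initial sweeps below observes every base arm once.

> **Algorithm 2: TB-UCB**
>
> 1. **Input:** horizon $T$, parameters $\varepsilon,\delta\in(0,1)$, and a number of sweeps $n_0$.
> 2. Let $L$ be the least power of two with $L\ge26/\varepsilon$, and let $\iota=\ln(2KmT/\delta)$.
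> 3. Play $n_0$ sweeps. Then repeat the episode in lines 4 and 5. Stop after round $T$.
> 4. Set $\bar h_k(y)=\min\{1,\hat h_k(y)+\sqrt{\iota/(2N_{k,y})}\}$, rounded up to a multiple of $1/T$. Use $\bar h_k(y)=1$ if $N_{k,y}=0$.
> 5. Play the table TB-Plan$(\bar h,L)$, and update the counts and means.

**Theorem 2.** *TB-UCB runs in time $f(L)\,\mathrm{poly}(K,m,T)$. With probability at least $1-\delta$:*

1. *if $n_0=0$, then*
$$\mathrm{Reg}(T)\le\varepsilon T+4\sqrt{KmT\iota}+O(Km^2/\varepsilon);$$
2. *if $n_0=\lceil2L^2\iota\rceil$, then*
$$\mathrm{Reg}(T)\le\varepsilon T+O(Km\iota/\varepsilon^2).$$

The square-root term in the first bound has the order of the lower bound in [1]. By the second bound, the average regret is at most $2\varepsilon$ after $\widetilde O(Km/\varepsilon^3)$ rounds, which is nearly linear in the number of unknown means.

One may also let $L$ grow with $T$ so slowly that $f(L)=O(T)$ and $L=O(\ln T)$. This gives a single $\mathrm{poly}(K,m,T)$-time learner with regret $o(T)+\widetilde O(Km)$, where the $o(T)$ term depends on $T$ alone.

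## 6 Conclusion and Future Work

We have shown that tallying bandits with arbitrary bounded rewards can be planned and learned to any fixed additive accuracy in polynomial time, with an exponent that does not depend on the accuracy. The proof reduces planning to a static allocation problem and then restores exact tallies by a flow argument.

Our function $f$ is an iterated tower, so the result establishes tractability and does not give a practical method. We do not determine the best dependence on $\varepsilon$, and we do not obtain $\sqrt T$ regret in polynomial time. Multiplicative guarantees and memory lengths that vary across actions are further directions.

# Appendix

## A Proof of Theorem 1

### A.1 Preliminaries

**Fact 1 (Dirichlet's approximation theorem).** For $v\in\mathbb R^D$ and an integer $N\ge1$, there are an integer $1\le q\le N^D$ and $p\in\mathbb Z^D$ with $\|qv-p\|_\infty\le1/N$.

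**Fact 2 (Vertices).** Consider a linear program in which each action chooses a probability distribution over finitely many options, subject to $D$ further linear constraints. At a vertex, at most $D$ actions use more than one option.

Fact 2 holds because a vertex has at most one positive variable per constraint other than nonnegativity, and each action needs at least one positive variable.

**Proof of Lemma 1.** Write walks as words in $\mathsf U$ and $\mathsf D$. The bounds $0\le G_k\le u$ are immediate. For the Lipschitz property, note that shifting an uninterrupted sequence of up-steps by one level changes its reward by at most $1$.

Appending a step loses nothing. Deleting the last $\mathsf U$ loses at most $1$. Deleting the last $\mathsf D$ shifts the final up-steps and also loses at most $1$.

To start from $n+1$, move the first $\mathsf U$, if any, to the end. This loses at most the reward of that step. To start from $n-1$, move the first $\mathsf D$, if any, to the end. This only shifts the initial up-steps. Part 1 follows.

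Part 2 follows by concatenating walks. For part 3, take the allocation that counts the plays of an optimal table. ∎

**Constants.** For an integer $H\ge L$, put
$$Q=(2HL^3)^{HL},\qquad I=4HQ^2L^8,\qquad R=(H+L^2)^L.$$
Let $Z_0=1$. Given $Z_i$, put $J_i=4L^3RZ_i$, and let $Z_{i+1}$ be the least power of two that is at least $3J_i^5\,4^{J_i^2}$. Write $Z(H)=Z_I$.

Next let $H_0=L$ and $H_{j+1}=L^5Z(H_j)$, which is an increasing sequence. Finally, let $Z=\max_{j<L}Z(H_j)$, and let $g$ be the factorial of the largest $Q$ that arises for $H_0,\dots,H_{L-1}$. When $m\ge LZg$, the leftover interval has at most $m/L$ columns.

### A.2 Proof of Lemma 2

Budget vectors have $D=L(Z+1)$ coordinates. Each coordinate appears at most once as a number of up-steps, at most once as a number of down-steps, and in at most $Z+1$ starting levels. So $F_k$ is $C$-Lipschitz in $\ell_1$, with $C=Z+3$.

The function $U_k(v)=F_k(v)+C\|v\|_1$ is nondecreasing and $2C$-Lipschitz, and $U_k(0)=0$. On allocations, $\sum_kU_k=F+CLm$. It therefore suffices to maximize $\sum_kU_k$ within $m$, subject to using *at most* the width of each interval in each row. Unused budget can then be handed out arbitrarily.

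Let $\gamma=1/(8CL)$ and $N=2D/\gamma$. Define the net
$$\mathcal N=\{2^iv:\ v\in\{0,\dots,N\}^D,\ 1\le2^i\le m\}.$$
Given a budget vector $v$, take the least $i\ge0$ with $\|v\|_\infty\le N2^i$, and round $v$ down to multiples of $2^i$. The result lies in $\mathcal N$. The $\ell_1$ error is zero if $i=0$, and otherwise it is at most $D2^i\le\gamma\|v\|_1$. Rounding an optimal allocation in this way removes at most $\gamma Lm$ units.

Put $\tau_j=(\gamma/D)^jLm$. For some $0\le j<1/\gamma$, the rounded vectors with $\ell_1$ norm in $(\tau_{j+1},\tau_j]$ have total norm at most $\gamma Lm$. Replace them by zero. Call a vector *large* if its norm exceeds $\tau_j$, and *small* if its norm is at most $\tau_{j+1}$.

At most $Lm/\tau_j$ large vectors are used, and the number of large vectors in $\mathcal N$ is bounded by a function of $L$. We can therefore enumerate $j$ and the multiset of large vectors. For each feasible guess, do the following.

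1. Assign the large vectors to distinct actions by maximum-weight matching.
2. Independently, solve the linear program in which each action chooses a distribution over the small vectors of $\mathcal N$. The expected use must fit in the remaining capacity, and the objective is the expected value of $\sum_kU_k$. Take an optimal vertex.
3. Remove the small vectors of the matched actions, and those of the at most $D$ fractional actions (Fact 2).

For the correct guess, the objective values in steps 1 and 2 are at least those of the large and small parts of the modified optimum. Step 3 removes at most $(Lm/\tau_j+D)\tau_{j+1}\le2\gamma Lm$ units. The best guess thus loses at most $2C\cdot4\gamma Lm=m$ in total. Each linear program has at most $K(N+1)^D(1+\log_2m)$ variables, which gives the running time. ∎

### A.3 Proof of Lemma 3

We first describe the optimal plays of a single action. A *segment* is an interval of rows. Placing it in a column means playing the action in those rows of that column. A *phase* is a collection of copies of one segment.

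**Lemma 5.** *Fix an action $k$, budgets $u_1,\dots,u_L$, and starting levels $n_2,\dots,n_L$. One can compute a list of at most $10L$ phases that covers each row $r$ exactly $u_r$ times and has the following property. Suppose that each phase is placed strictly to the left of the next, with no other plays of $k$ in between. Then $k$ earns $G_k(n_r,u_r,u_{r-1})$ in every row $r\ge2$.*

**Proof.** We claim that each row has an optimal walk made of at most four monotone stretches and one factor $(\mathsf{DU})^j$. This is clear if there are no up-steps. Otherwise, take an optimal walk with lowest level $l$ and highest level $l'$. Consider three monotone legs: from the start to the extreme visited first, then to the other extreme, and then to the endpoint. The corresponding three portions of the walk contain all the steps of these legs. The remaining steps are $j$ up-steps and $j$ down-steps for some $j$, and each of these up-steps reaches a level in $(l,l']$. Follow the three legs, and insert $(\mathsf{DU})^j$ at a level that maximizes $h_k$ on $(l,l']$. This walk is at least as good, which proves the claim.

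Start the list with $u_1$ copies of the segment $\{1\}$, and process the rows $r=2,\dots,L$ in turn. Match the segments that contain row $r-1$, in order, to the down-steps of the walk for row $r$. Extend to row $r$ the segments matched to the factor $(\mathsf{DU})^j$. For each monotone stretch of up-steps, insert that many copies of $\{r\}$ just after the segment matched to the last preceding down-step. If there is no such step, insert them at the front.

Rows $r-1$ and $r$ of the list now spell the desired walk, and the walks of earlier rows are unchanged. The extension and each of the at most four insertions add at most two phases. ∎

We now build the table. Throughout, the return from any set of budgets is at most their sum, by Lemma 1.

**Step 1: heavy and light actions.** The budgets sum to $Lm$. Hence, for some $0\le j<L$, the actions with $\|a_k\|_1\in(Lm/H_{j+1},Lm/H_j]$ have total budget at most $m$. Fix this $j$, and use the constants of Appendix A.1 for $H=H_j$.

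An action is heavy if $\|a_k\|_1>Lm/H$, so fewer than $H$ actions are heavy. Choose any non-heavy action as the filler. The other actions with $\|a_k\|_1\le Lm/H_{j+1}$ are *light*. We give up the return of the filler and of the intermediate actions, which is at most $2m$.

The *symbols* are the heavy actions and $0$. The budget of $0$ is the total budget of all non-heavy actions.

**Step 2: regular zones.** For $0\le i\le I$, divide the columns outside the leftover interval into $Z_i$ equal intervals. These partitions are nested. For a uniformly random column, let $X_i$ be the vector of budgets of its interval, indexed by symbol and row, divided by the width of the interval.

The vectors $X_i$ form a martingale in dimension at most $HL$, and $\|X_i\|_2^2\le L$. So some $i<I$ has $\mathbb E\|X_{i+1}-X_i\|_2^2\le L/I$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|X_{i+1}-X_i\|_1\le\sqrt{HL^2/I}=\frac1{2QL^3}.\tag{3}$$

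Call the intervals of partition $i$ *zones*, and those of partition $i+1$ *strips*. There are $Y=Z_i$ zones. Each has $B=Z_{i+1}/Z_i$ strips of a common width $w$, which is a multiple of $g$. Put
$$\Lambda=B/L^2,\qquad J=J_i=4L^3RY,\qquad \Delta=3w,\qquad M=4^{J^2}\Delta.$$
Then $\Lambda$ is an integer and $Y\Lambda w\le m/L^2$. Since $w\le m/Z_{i+1}$, we have $J^5M\le m$, which implies (2). By Lemma 1, we may merge the allocation to strips without loss.

In a given zone, let $v_1,\dots,v_B$ be the symbol budgets of the strips, and let $\bar v$ be their mean. The zone is *good* if
$$\sum_{l=1}^B\|v_l-\bar v\|_1\le\frac{\Lambda w}{2Q}.$$
By (3) and Markov's inequality, at most a $1/L$ fraction of the zones are not good. We give up the return in those zones and in the leftover interval, which is at most $2m$.

In a good zone, apply Fact 1 to $\bar v/w$ with $N=2HL^3$. This gives $q\le Q$ and an integer vector $p$. The total error in each row is less than $1$, so $p\ge0$ and every row of $p$ sums to $q$. Thus $b=pw/q$ is a nonnegative integer vector with row sums $w$, and its entries are multiples of $w/q$. Also $B\|\bar v-b\|_1\le\Lambda w/(2q)$. Therefore
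$$\sum_{l=1}^B\|v_l-b\|_1\le\Lambda w/q.\tag{4}$$

**Step 3: head, body and tail.** In each good zone, draw $c$ uniformly from $\{0,\dots,B-1\}$. Let $P=L^2-2$. Redistribute the symbol budgets of the zone over three consecutive *parts*:

- a *head*, with budgets $\Lambda b+\sum_{l\le c}(v_l-b)$;
- a *body* of $P$ *periods*, numbered $0,\dots,P-1$, each with budgets $\Lambda b$;
- a *tail*, with budgets $\Lambda b+\sum_{l>c}(v_l-b)$.

The totals over the zone are unchanged. The head, the tail and each period have row sums $\Lambda w$. All entries are nonnegative: this is clear where $b$ vanishes, and elsewhere it follows from (4), since the entry of $\Lambda b$ is at least $\Lambda w/q$. Each remaining zone, and the leftover interval, is a single part.

**Step 4: budgets of the light actions.** In each row of a good zone, split the budget of every light action among the three parts, in any way that fits their budgets for $0$. Credit the action only with its value of $G_k$ on the body.

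By Lemma 1, its previous return in this row and zone was at most its value of $G_k$ on the whole zone. When we pass from the zone to the body, each of the three arguments of $G_k$ changes by at most $2\Lambda w$, summed over the light actions. The total loss is at most $6LY\Lambda w\le m$.

Next, delete $J^3M$ units of light budget from each row of each part, or all of it if there is less. There are at most $J$ pairs of a row and a part. Deleting one unit changes at most $Y+2\le J$ arguments of the credited terms, each by one. The loss is at most $J^5M\le m$.

**Step 5: the layout of a period.** In each body, apply Lemma 5 to every light action, using the budgets and levels left by Step 4. Let $N_\sigma$ be the total number of copies of the segment $\sigma$.

If $N_\sigma>0$, reserve $\lceil N_\sigma/P\rceil+JM$ copies of $\sigma$ in each period. These fit within the budget of $0$. Indeed, a row $r$ covered by any light segment satisfies
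$$\sum_{\sigma\ni r}N_\sigma\le P\Lambda b(0,r)-J^3M,\tag{5}$$
and $PL^2(JM+1)\le J^3M$.

Lay out a period using one label for each heavy action, one for each segment, and one for the remaining budget of $0$. The label $\sigma$ occurs the reserved number of times in each row of $\sigma$, and in no other row. Fill the rows from top to bottom. In each row, let every label keep as many of its columns from the previous row as its count allows, and fill the other cells arbitrarily. The cells labeled $\sigma$ then form vertical copies of $\sigma$.

Finally, sort the columns into at most $R$ blocks of identical columns. Call a column *safe* if its block has at least $M$ columns on each side of it. At most $2RM\le JM$ columns are unsafe, so each $\sigma$ has at least $N_\sigma/P$ safe copies. Periods $1,\dots,P-1$ all use this same layout.

**Step 6: placing the light actions.** In each body, a light action chooses a delay $p\in\{0,\dots,P-1\}$ and sends its $l$th phase to period $(p+l)\bmod P$. The delay is *clean* if no phase goes to period $0$. At most $10L$ delays are not clean. With a clean delay, the phases are in order, so the action earns its full credit by Lemma 5.

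Consider the linear program over distributions of delays in which each period receives at most $N_\sigma/P$ copies of each $\sigma$ in expectation. The objective is the expected credit from clean delays. Uniform delays are feasible and lose at most a $10L/P$ fraction of the credit. Over all zones, this is at most $10L^2m/P\le11m$.

Take an optimal vertex. By Fact 2, at most $PL^2\le L^4$ actions per zone are fractional. Remove all plays of these actions from the entire table. This loses at most $YL^4\cdot Lm/H_{j+1}\le m$. The remaining phases sent to periods $1,\dots,P-1$ fit in safe copies, and we place them there.

**Step 7: completing the table.** In each good zone, draw $\theta$ uniformly from $\{0,\dots,\Lambda-1\}$, independently of everything so far. Split period $0$ into two portions. The first has budgets $\theta b$ and goes just after the head. The second has budgets $(\Lambda-\theta)b$ and goes just before the tail.

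In each of these portions, and in every part other than a body, sort each row by symbol. Put the light plays assigned there in the cells of symbol $0$, leaving $M$ cells free at both ends of each stretch of zeros. The plays assigned to period $0$ may use either portion. There is enough room by Step 4 and (5). Give all remaining cells of symbol $0$ to the filler.

The number of plays of each heavy or light action in each row of each zone does not depend on $\theta$. An action with a clean delay has no play in period $0$, so its reward is unaffected by the split. Each row has at most $(Y+1)(L^2+1)R\le J/L$ runs. Hence the table is $(J,M)$-simple.

**Step 8: the reward of the heavy actions.** Fix a good zone, a heavy action $k$, and a row $r\ge2$. Write $h=h_k$ and
$$u_l=v_l(k,r),\quad d_l=v_l(k,r-1),\quad \beta=b(k,r),\quad \alpha=b(k,r-1),$$
$$s=\beta-\alpha,\qquad \mu=\min(\alpha,\beta),\qquad e=\sum_l\big(|u_l-\beta|+|d_l-\alpha|\big).$$
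Let $n_l$ be the level after $l$ strips under the allocation. Then $n_l-n_{l-1}=s+\xi_l$, where $\sum_l|\xi_l|\le e$. Put $S(y)=\sum_{y'\le y}h(y')$ and $A=\sum_{l=1}^Bh^w(n_{l-1})$.

A walk in strip $l$ must step up to every level in $(n_{l-1},n_l]$. It has $\min(u_l,d_l)$ other up-steps, each reaching a level within $w$ of $n_{l-1}$. So the return of $k$ in this row and zone is at most
$$\sum_l\big(S(n_l)-S(n_{l-1})\big)^++\mu A+e.\tag{6}$$

In our table, the zone also starts at level $n_0$, because heavy budgets are preserved in every row of every zone. Period $1$ starts at level
$$\nu=n_c+(\Lambda+\theta-c)s.$$
By Step 5, each of the $L^2-3$ intact periods contains $\Lambda\mu$ repeats of $k$ and moves the level monotonically by $\Lambda s$.

We will use the following bound twice. If $y=n_c+(\Lambda-c)s+o$, with $o$ between $0$ and $\Lambda s$, then
$$|y-n_0|+|y+(B-3\Lambda)s-n_B|\le3\Lambda|s|+e.\tag{7}$$
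This holds because the two differences are $\Lambda s+o+\sum_{l\le c}\xi_l$ and $-2\Lambda s+o-\sum_{l>c}\xi_l$.

*Plays that are not repeats.* If $s\le0$, the first sum in (6) is at most $e$. If $s>0$, it is at most $S(n_B)-S(n_0)+e$, while these plays earn $S(\nu+(B-3\Lambda)s)-S(\nu)$ in the intact periods. By (7) with $o=\theta s$, they fall short of the first sum in (6) by at most $3\Lambda s^++2e$ in either case.

*Repeats, when $s=0$.* All $(B-3\Lambda)\mu$ repeats in the intact periods have tally $n_c$. Averaged over $c$, their optimistic reward is at least
$$(B-3\Lambda)\mu A/B\ge\mu A-3\Lambda\mu.$$

*Repeats, when $s\ne0$.* Here $w/q\le|s|\le w$. Let $\Phi(y)=\int_0^yh^{2w}(z)\,dz$, which is $1$-Lipschitz. For every $y$,
$$h^w(y)\le\frac{\Phi(y+s)-\Phi(y)}s\le h^{3w}(y).\tag{8}$$
Summing the left inequality over $y=n_0,\dots,n_{B-1}$ gives
$$A\le\frac{\Phi(n_B)-\Phi(n_0)}s+\frac e{|s|}.\tag{9}$$

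Condition on the values of $c$ in all zones. This fixes the layout, which does not depend on $\theta$. Fix one repeat in the layout. Let $o$ be the change in level between the start of the period and this repeat, and put $y=n_c+(\Lambda-c)s+o$. Its tally in period $p$ is $y+(\theta+(p-1)\Lambda)s$.

As $\theta$ and $p\in\{1,\dots,P-1\}$ vary, the multiplier $\theta+(p-1)\Lambda$ takes each value $0,\dots,B-3\Lambda-1$ once. By (8), (7) and (9), the expected optimistic reward of this repeat, summed over the intact periods, is
$$\frac1\Lambda\sum_{l=0}^{B-3\Lambda-1}h^{3w}(y+ls)\ \ge\ \frac{\Phi(y+(B-3\Lambda)s)-\Phi(y)}{\Lambda s}\ \ge\ \frac1\Lambda\Big(A-3\Lambda-\frac{2e}{|s|}\Big).$$
The layout has $\Lambda\mu$ repeats, and $\mu/|s|\le q$. Together they earn at least $\mu A-3\Lambda\mu-2qe$ in expectation.

Since $\mu+s^+=\beta$, the expected shortfall from (6) is at most $3\Lambda\beta+5qe$ in all cases. Summed over the heavy actions and rows, the values $\beta$ total at most $Lw$. By (4), the values $e$ total at most $2\Lambda w/q$. The expected loss over all zones is therefore at most $(3L+10)Y\Lambda w\le m$.

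**Total loss.** Steps 1, 2, 4, 6 and 8 lose at most $2m$, $2m$, $2m$, $12m$ and $m$, respectively. So $\mathbb E\,W^\Delta(x)\ge F(a)-19m$. The number of joint choices of $c$ and $\theta$ is bounded by a function of $L$. We enumerate them and keep the best. ∎

### A.4 Proof of Lemma 4

Let $W_0$ be the optimistic reward of the given table, and put $\lambda=(W_0-2m)/(Lm)\le1$. If $\lambda\le0$, any table will do, so assume $\lambda>0$.

We will modify the word, including its length, and enlarge $\Delta$. The values of $J$, $M$ and $\lambda$ stay fixed. We track the potential
$$\Psi=W^\Delta(x)-\lambda|x|,$$
which starts at $2m$ and will never fall below $m$. In particular, $|x|\ge m>M$ throughout.

Put $C=2^JJ$. The radius $\Delta$ will be multiplied by $C+1\le4^J$ at most $J-1$ times. By (2), we always have $C\Delta\le M$.

**The flow.** Let $n=|x|$, and put $x_t=\bot$ for $t\notin[n]$. For $1\le t\le n+m$, call $x_{t-m}$ the *exit* and $x_t$ the *entry* of round $t$. The exits spell $\bot^mx$, and the entries spell $x\bot^m$. The level of an action is its number of entries minus its number of exits so far.

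Treat the two stretches of $\bot$ as additional runs. A *piece* is a maximal interval of rounds on which the run of the exit and the run of the entry are both fixed. There are at most $2J+1$ pieces. For each run of $x$, the pieces that enter it and the pieces that exit it have the same total length, namely the length of the run.

A piece is a *plateau* if it consists of repeats. The tally is constant on a plateau. The *plateau graph* has the runs of $x$ as vertices. It has one edge for each plateau, directed from the exit run to the entry run.

**Operation 1: cancel a cycle.** Suppose that the plateau graph has an undirected cycle that is not a self-loop. Traverse the cycle. Add an integer $z$ to the length of each plateau traversed forward, and subtract $z$ from the length of each plateau traversed backward.

At every run, the entering and exiting lengths change by the same amount. As long as all lengths stay nonnegative, the new exits and entries therefore spell $\bot^mx'$ and $x'\bot^m$ for a single word $x'$. We have only inserted and deleted rounds whose exit and entry are the same heavy action. Such rounds change no level, so every remaining round keeps its tally, and every inserted round has the tally of its plateau. Hence $\Psi$ is affine in $z$.

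Every edge of the cycle points to a later run, so the cycle has both forward and backward edges. The feasible range of $z$ is thus a bounded interval. Move to an endpoint at which $\Psi$ is no smaller. At least one plateau disappears.

A self-loop is a plateau of some action $k$ at tally $m$. If $h_k^\Delta(m)\le\lambda$, delete this plateau. By the same argument, this gives a valid word and does not decrease $\Psi$. Otherwise, $h_k(y)>\lambda$ for some $y\in[m-M,m]$. In that case, stop and return the table in which every row consists of $y$ plays of $k$ followed by $m-y$ plays of another action. Its value is at least
$$(L-1)(m-M)\lambda\ge\lambda Lm-m-LM\ge W_0-4m.$$

When it does not stop, Operation 1 reduces the number of pieces and does not increase the number of runs. Runs of symbol $0$ are unchanged or merged, so the word stays $(J,M)$-simple.

**The effect of moving boundaries.** The next two operations move the boundaries between runs and keep $n$ fixed. Rounds that join a run of symbol $0$ receive the filler. The plays of the other non-heavy actions stay in place and keep their rewards.

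Suppose that at most $E$ rounds change their run. Call round $t$ *stable* if neither $t$ nor $t-m$ does. At most $2E$ rounds are unstable, and the stable rounds of each old piece form an interval. On this interval, the tally of a heavy entry changes by at most $E$.

If the piece is not a plateau, the old and new tallies of a heavy entry both increase by one per round on this interval. Its total reward then changes by at most $E$. Consequently,
$$\text{the loss outside the stable rounds of plateaus is at most }(2J+3)E.\tag{10}$$

**Operation 2: remove a short run.** Suppose that some run has length at most $C\Delta$. Since $C\Delta\le M<n$, it has a neighbor, and it contains no non-heavy action other than the filler. Let the neighbor absorb it, and replace $\Delta$ by $(C+1)\Delta$.

The larger radius covers the change in tally on the stable rounds of plateaus. By (10), $\Psi$ falls by at most $(2J+3)M$. The word stays $(J,M)$-simple, and the number of runs decreases.

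Apply Operations 1 and 2 until neither is possible. Operation 2 occurs at most $J-1$ times. Operation 1 occurs at most $2J+1$ times in succession. A plateau between distinct runs has length at most $m$, so each cancellation lengthens the word by at most $(2J+1)m$. The process therefore stays within the required running time. At the end, the plateau graph is a forest and every run is longer than $C\Delta$.

**Operation 3: set all tallies.** Number the runs $1,\dots,J'$, with symbols $\kappa_j$ and lengths $\ell_j$. For each plateau, with action $k$ and tally $y$, choose an integer $o$ with $|o|\le\Delta$ and $h_k(y+o)=h_k^\Delta(y)$.

Root each tree of the forest, with run $1$ as one of the roots, and give every root the value $\pi=0$. Propagating along the edges gives integers $\pi_j$ with $|\pi_j|\le J\Delta$ such that
$$\pi_j-\pi_i=o\quad\text{for each plateau from run $i$ to run $j$.}\tag{11}$$

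We change the run lengths to $\ell_j+e_j$, where
$$\sum_{i<j:\ \kappa_i\ne\kappa_j}e_i=-\pi_j\quad(2\le j\le J'),\qquad\sum_{i=1}^{J'}e_i=0.\tag{12}$$
Adjacent runs have different symbols. So the $j$th equation determines the integer $e_{j-1}$ from $e_1,\dots,e_{j-2}$, and the last equation determines $e_{J'}$.

For $j<J'$, we have $\sum_{i\le j}|e_i|\le2\sum_{i<j}|e_i|+J\Delta$. Hence every length and every boundary changes by at most $2^JJ\Delta=C\Delta\le M$. All runs remain nonempty. The non-heavy plays other than the filler remain inside their runs, by simplicity. At most $JM$ rounds change their run.

Suppose that round $t$ lies in run $j$, of a heavy action $k$. The number of plays of $k$ up to round $t$ is
$$t-\sum_{i<j:\ \kappa_i\ne k}\ell_i.$$
If $t$ stays in run $j$, then (12) increases this number by exactly $\pi_j$. The tally on a plateau is the difference between these numbers at rounds $t$ and $t-m$. By (11), every stable round of a plateau now has tally $y+o$. Its true reward therefore equals its former optimistic reward. By (10), the remaining loss is at most $(2J+3)JM$.

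**Extracting a table.** Operations 2 and 3 together lose at most $2J(2J+3)M\le10J^2M\le m$. The final word $x'$ thus satisfies
$$W(x')\ge\lambda|x'|+m.$$
Repeat $x'$ periodically in both directions. Only the first $m$ rounds of a copy are affected by what precedes it, so each copy earns at least $\lambda|x'|$. By averaging over the $|x'|$ starting points, some $Lm$ consecutive rounds earn at least $\lambda Lm$. We find them by enumeration. By (1), they form a table of value at least $\lambda Lm-m=W_0-3m$. ∎

### A.5 Completing the Proof

If $m<LZg$, the number of partitions in line 2 of TB-Plan depends only on $L$. The reward of an action depends only on its own cells, so line 2 returns an optimal table. Otherwise, Lemmas 1–4 give a table of value at least
$$V^*-m-19m-4m=V^*-24m.$$

For the second claim, cut the horizon into blocks of $Lm$ rounds. By (1), an optimal word earns at most $V^*+m$ in each complete block, while our table earns at least $V^*-24m$. There are at most $T/(Lm)$ complete blocks, and the incomplete block costs at most $Lm$. ∎

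## B Proof of Theorem 2

**Fact 3 (Azuma–Hoeffding inequality).** Let $X_1,\dots,X_n\in[0,1]$ each have conditional mean $\mu$ given the preceding ones. Then their average differs from $\mu$ by more than $\eta$ with probability at most $2e^{-2n\eta^2}$.

Apply Fact 3 to the successive observations of each base arm, padded with the arm's mean after the last one. A union bound over the $Km$ arms and $T$ sample sizes shows that, with probability at least $1-\delta$,
$$|\hat h_k(y)-h_k(y)|\le\sqrt{\iota/(2N_{k,y})}$$
whenever $N_{k,y}\ge1$. On this event, at the start of every episode,
$$0\le\bar h_k(y)-h_k(y)\le\min\Big\{1,\sqrt{2\iota/N_{k,y}}\Big\}+1/T.\tag{13}$$
For a round $t$ in an episode, let $\rho_t$ be the minimum in (13) for the arm $(x_t,y_t)$, evaluated at the start of that episode.

Since $\bar h\ge h$, Theorem 1 shows that the table played has value at least $V^*-24m$ under $\bar h$. In a complete episode, the learner therefore earns at least $V^*-24m-\sum_t(\rho_t+1/T)$, where the sum is over the rounds of the episode. By (1), an optimal word earns at most $V^*+m$ in the same rounds. Adding the sweeps and the incomplete last episode gives
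$$\mathrm{Reg}(T)\le\frac{25T}L+n_0Km+Lm+1+\sum_t\rho_t.\tag{14}$$

For the first bound, fix a base arm. The episodes that start with its count below $Lm$ contain at most $2Lm$ of its observations. In any later episode, its $j$th observation occurs with a starting count of at least $j/2$, so $\rho_t\le2\sqrt{\iota/j}$. An arm observed $N$ times thus contributes at most $2Lm+4\sqrt{\iota N}$ to $\sum_t\rho_t$. Summing over the arms and applying the Cauchy–Schwarz inequality gives
$$\sum_t\rho_t\le2LKm^2+4\sqrt{KmT\iota}.$$

For the second bound, every count is at least $2L^2\iota$ after the sweeps, so $\sum_t\rho_t\le T/L$.

Both claims follow from (14), since $26/\varepsilon\le L\le52/\varepsilon$. The algorithm calls TB-Plan at most $T$ times, on numbers with $O(\log T)$ bits, which gives the running time. ∎
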